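# Optimal Constants for Multiple Source Domain Adaptation with Discriminators of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound behind multisource domain adversarial networks (Zhao et al., 2017) guarantees target error at most $\varepsilon_T(h)+2\max_i\varepsilon_{S_i}(h)$ plus a divergence term, for every binary hypothesis $h$ in the class. We determine how far any learner, possibly improper and randomized, can lower the factor 2 when divergence is measured by discriminators of width $t$. The answer is the same in two worst-case models: arbitrary classes with discriminators that combine $t$ hypotheses, and linear classifiers in unrestricted dimension with discriminators that see $t$ linear measurements.

When the target is compared with the worst source, or with the best mixture of sources, the optimal factor is $2$ at widths 2 and 3, and $(17+7\sqrt7)/27$ at widths 4 and 5. For large $t$ it is $1+(2\beta+o(1))/t$, where $\beta$ is Bernstein's constant, provided the divergence may have any finite coefficient. With coefficient one it is $1+\Theta(1/\sqrt{t\log t})$. The original proof needs only a smaller divergence, in which each discriminator may be answered by a different source. For that divergence and arbitrarily many sources we find all attainable coefficients in closed form, and the optimal factor rises to $1+(1+o(1))\sqrt{2/(\pi t)}$. In the analogous problem for squared loss with $k$ sources, the optimal factor is $2-2^{1-k}$.

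## 1 Introduction

In multiple source domain adaptation, a learner receives labeled data from $k$ sources and unlabeled data from a target. Zhao et al. (2017) bound its target error in terms of the worst source error and the worst $\mathcal H\Delta\mathcal H$-divergence between a source and the target. Their multisource domain adversarial networks (MDANs) minimize this bound, with neural discriminators estimating the divergence. They point to two advantages over earlier multisource bounds: the multiplicative constants are smaller, and no rule for combining the sources is needed.

We ask how small the constants can be, and what it costs to do without a combination rule. These constants matter even with unlimited data and zero measured divergence, since the guarantee still charges twice the source error of the reference hypothesis.

We first characterize all attainable coefficients for binary classification, as a function of the width $t$ of the discriminators. The coefficients of Zhao et al. are optimal for their divergence, among all learners. Width four already lowers the factor from 2 to about 1.316, and for large widths the optimum is governed by the polynomial approximation of $|x|$. The lower bounds hold for linear classifiers in sufficiently high dimension, against discriminators of any depth and activation whose first layer has $t$ units.

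We then turn to the combination rule. The proof of Zhao et al. selects its source *after* seeing the pair of hypotheses being compared. It therefore works with a divergence that is at most the divergence to the best mixture, which we call the envelope divergence. At width two this relaxation is free. At large widths it is expensive: if the divergence may have any finite coefficient, a factor $1+\eta$ takes width $\Theta(1/\eta)$ with one mixture, and width $\Theta(1/\eta^2)$ with the envelope of arbitrarily many sources. For squared loss we determine the cost for every $k$. For classification with an intermediate number of sources we give bounds that do not match.

Finally, for classes of finite VC dimension, a multiplicative weights procedure attains our classification bounds with a sampling term of the same order as that of Zhao et al. It is not computationally efficient in general.

## 2 Preliminary

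**Notations.** A domain consists of a distribution $\mathcal D$ on $\mathcal X$ and a labeling function $f(x)=\Pr(y=1\mid x)$. The sources are $S_1,\dots,S_k$ and the target is $T$. A class $\mathcal H$ consists of measurable maps $\mathcal X\to\{0,1\}$. A randomized classifier is a map $g:\mathcal X\to[0,1]$. We write
$$\varepsilon_T(g,f)=\mathbb E_T[g(1-f)+(1-g)f],\qquad \varepsilon_T(g)=\varepsilon_T(g,f_T),$$
and likewise for the sources. When $g$ or $f$ is binary, $\varepsilon_T(g,f)=\mathbb E_T|g-f|$. Put
$$r(h)=\max_{i\in[k]}\varepsilon_{S_i}(h),\qquad \Lambda(p)=\min(p,1-p).$$

**Theorem 2.1** (Zhao et al., 2017, Thm. 3.1). Let $\Delta=\max_i\sup_{h,h'\in\mathcal H}|\varepsilon_T(h,h')-\varepsilon_{S_i}(h,h')|$, which is half their multisource $\mathcal H\Delta\mathcal H$-divergence. For all $h,h'\in\mathcal H$,
$$\varepsilon_T(h')\le r(h')+\varepsilon_T(h)+r(h)+\Delta .$$

A minimizer of $r$ thus has target error at most $\varepsilon_T(h)+2r(h)+\Delta$ for every $h$. We study this guarantee for richer discriminators.

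**Definition 2.1.** The class $\mathcal F_t$ of *discriminators of width $t$* is defined in two models.

- *General model.* The class $\mathcal H$ is arbitrary. A discriminator is a map $\psi(h_1(x),\dots,h_t(x))$, with $h_j\in\mathcal H$ and $\psi:\{0,1\}^t\to[0,1]$.
- *Network model.* Here $\mathcal X=\mathbb R^N$ with $N$ arbitrary, and $\mathcal H$ is the class of halfspaces. A discriminator is a map $\psi(Wx)$, with $W\in\mathbb R^{t\times N}$ and $\psi:\mathbb R^t\to[0,1]$ measurable.

In the network model, $x$ plays the role of the extracted feature vector.

**Definition 2.2.** With $\phi$ ranging over $\mathcal F_t$ and $\alpha$ over probability vectors, the *worst-source*, *mixture* and *envelope* divergences are
$$
\begin{aligned}
d^{\max}_t&=\max_i\sup_\phi\,\big(\mathbb E_T\phi-\mathbb E_{S_i}\phi\big),\\
d^{\rm mix}_t&=\min_\alpha\sup_\phi\,\Big(\mathbb E_T\phi-\sum_i\alpha_i\mathbb E_{S_i}\phi\Big),\\
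d^{\rm env}_t&=\sup_\phi\,\big(\mathbb E_T\phi-\max_i\mathbb E_{S_i}\phi\big).
\end{aligned}
$$

All three are nondecreasing in $t$. They satisfy $0\le d_t^{\rm env}\le d_t^{\rm mix}\le d_t^{\max}$ and $\Delta\le d_2^{\max}$.

**Definition 2.3.** An *instance* consists of $\mathcal H$, the $k$ labeled sources and $\mathcal D_T$. A pair $(a,b)\in[0,\infty)^2$ is *attainable* for a divergence $D$ with $k$ sources if every instance of the model admits a randomized classifier $g$ such that
$$\varepsilon_T(g)\le\varepsilon_T(h)+a\,r(h)+b\,D\qquad\text{for all }h\in\mathcal H\text{ and all }f_T. \tag{1}$$

The classifier may depend on the whole instance. A negative result therefore applies to the expected error of every learner, whatever its sample size and running time.

## 3 The Optimal Coefficients of the Multisource Bound

This section and the next two state and interpret the results. Proofs are in the appendix.

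For $c\in\mathbb R^{t+1}$, let $B_c(p)=\sum_{j=0}^tc_j\binom tjp^j(1-p)^{t-j}$.

**Theorem 3.1.** Let $t\ge2$ and $k\ge1$. In either model, and for either $d_t^{\max}$ or $d_t^{\rm mix}$, the pair $(a,b)$ is attainable if and only if some $c$ satisfies
$$\max_jc_j-\min_jc_j\le b\qquad\text{and}\qquad\Lambda\le B_c\le a\Lambda\ \text{ on }[0,1]. \tag{2}$$

Let $a_t(b)$ be the infimum of such $a$, and let $a_t=\inf_ba_t(b)$.

**Corollary 3.1.** In the setting of Thm. 3.1:

1. At width 2, $(a,b)$ is attainable if and only if $a\ge2$ and $b\ge1$. The same holds for the divergence $\Delta$.
2. We have $a_3=2$ and $a_4=a_5=(17+7\sqrt7)/27=1.3155\ldots$. The pair $(a_4,1)$ is attainable at width 4.
3. As $t\to\infty$, $a_t=1+(2\beta+o(1))/t$, where $\beta=0.28016\ldots$ is Bernstein's constant.

**Remark.** By part 1, neither coefficient in the guarantee of Zhao et al. can be lowered, however much the other is raised. By part 2, a small increase in width removes about two thirds of the excess over 1. The discriminator responsible polls four hypotheses. It outputs $0$ if they are unanimous, $1/4$ if one dissents, and $1$ if they tie.

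The rate $1/t$ in part 3 requires a large coefficient on the divergence. The next theorem gives the whole tradeoff.

**Theorem 3.2.** For all $t\ge2$ and $b\ge1$, with absolute implied constants,
$$a_t(b)-1=\Theta\left(\frac1t+\frac1{\sqrt{t\log(bt)}}\right).$$

**Remark.** Our hard instances in the network model have dimension much larger than $t$, and their coordinates vary over many orders of magnitude. We claim no lower bound when the width is comparable to the dimension.

**Comparison with Existing Bounds.** The argument behind Thm. 2.1 goes back to Ben-David et al. (2010a) and also underlies the mixture bounds of Zhao et al. (2018). It corresponds to the polynomial $2p(1-p)$ in (2). Wider discriminators measure a larger divergence, so bounds of different widths are not ordered on every instance. For a given width, Thm. 3.1 lists every valid bound of the form (1). It also shows that passing from the worst source to the best mixture costs nothing in the coefficients.

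## 4 Multisource Adaptation without a Combination Rule

The proof of Thm. 2.1 compares $\varepsilon_T(h,h')$ with $\max_i\varepsilon_{S_i}(h,h')$, so it remains valid with $d_2^{\rm env}$ in place of $\Delta$. A small envelope divergence asks only that each discriminator be fooled by some source. We now find what this weaker condition can guarantee.

**Theorem 4.1.** Let $t\ge2$ and $J\sim\mathrm{Bin}(t,1/2)$. In either model, $(a,b)$ is attainable for $d_t^{\rm env}$ with every finite number of sources if and only if
$$\mathbb E\min\{a\Lambda(J/t),\,b\}\ge\tfrac12. \tag{3}$$
The least such $a$ is $1/(1-\kappa_t)$, where $\kappa_t=\binom{2n}{n}4^{-n}$ and $n=\lfloor t/2\rfloor$.

The optimal factors, with $b$ unrestricted, compare as follows.

| Divergence | $t=2,3$ | $t=4,5$ | $t\to\infty$ |
|---|---|---|---|
| Worst source or best mixture, any $k$ | $2$ | $1.3155\ldots$ | $1+(2\beta+o(1))/t$ |
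| Envelope, unrestricted $k$ | $2$ | $1.6$ | $1+(1+o(1))\sqrt{2/(\pi t)}$ |

The slower rate is caused by the number of sources. Let $a_{t,k}$ be the infimum of $a$ such that some $(a,b)$ is attainable for $d_t^{\rm env}$ with $k$ sources, in the general model.

**Theorem 4.2.**

1. If $t\ge2k$, then $a_t\le a_{t,k}\le a_{\lfloor t/k\rfloor}$. In particular, $a_{t,k}=1+\Theta(1/t)$ for fixed $k$.
2. If $t$ is sufficiently large and $t^3\le k\le e^t$, then $a_{t,k}\ge1+\Omega(\sqrt{\log k}/t)$.

**Remark.** Part 2 matches Thm. 4.1 in order when $k$ is exponential in $t$. We do not determine the order of $a_{t,k}-1$ between constant and exponential $k$.

MDANs are also used for regression. Under squared loss the dependence on $k$ can be found exactly. In the next theorem, hypotheses and labeling functions are real-valued and square integrable, and all norms are $L_2$ norms.

**Theorem 4.3.** Let $\Gamma=\sup_{h,h'\in\mathcal H}\big(\|h-h'\|_T^2-\max_i\|h-h'\|_{S_i}^2\big)$. Every instance with $k$ sources admits a predictor $g$ such that
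$$\|g-h\|_T^2\le(2-2^{1-k})\max_i\|h-f_{S_i}\|_{S_i}^2+\Gamma/2\qquad\text{for all }h\in\mathcal H.$$
For every $k$, the factor $2-2^{1-k}$ is optimal, even among instances with $\Gamma=0$.

**Remark.** The triangle inequality turns this into a bound on $\|g-f_T\|_T$. The case $k=1$, $\Gamma=0$ is Kirszbraun's (1934) theorem. So the factor is 1 when a single source dominates all target distances, and it is already $3/2$ when two sources share that task.

## 5 Attaining the Classification Bounds from Samples

Suppose we have $m$ labeled examples from each source and unlabeled target points $x_1,\dots,x_m$, all independent. Let $\widehat r$ be the largest empirical source error and let $n=\lfloor m/2\rfloor$.

**Algorithm 1** (with parameter $a$).

1. For each labeling of $x_1,\dots,x_n$ realized by $\mathcal H$, keep one hypothesis with that labeling and with least $\widehat r$. Call the resulting set $\mathcal H_0$, and put $\gamma=\sqrt{\log|\mathcal H_0|/n}$.
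2. For $l=1,\dots,n$:
   - let $\pi_l(h)\propto\exp(\gamma\sum_{l'<l}G_{l'}(h))$ on $\mathcal H_0$;
   - let $g_l$ be the majority vote under $\pi_l$;
   - set $G_l(h)=|g_l(x_{n+l})-h(x_{n+l})|-a\,\widehat r(h)$.
3. Output $g=\frac1n\sum_lg_l$.

**Theorem 5.1.** Let $\mathcal H$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions. Let $m\ge2d$ and $1\le a\le2$. Suppose $(a,b)$ is attainable for $D$ with $k$ sources, in a model containing the instance. With probability at least $1-\delta$,
$$\varepsilon_T(g)\le\inf_{h\in\mathcal H}\big(\varepsilon_T(h)+a\,r(h)\big)+bD+O\left(\sqrt{\frac{d\log(em/d)+\log(k/\delta)}m}\right).$$

**Remark.** Here $D$ is the population divergence. Neither the algorithm nor the sampling term depends on $t$ or $b$.

## 6 Related Work

Ben-David et al. (2010b) show that neither small divergence nor small joint error suffices alone for adaptation. Zhao et al. (2019) prove lower bounds for invariant representations under label shift. Mansour et al. (2009) note that the classical bound loses a constant factor even when the domains coincide, and give a bound of a different form. Germain et al. (2013) use the expected disagreement of two random hypotheses, which is our width-two polynomial. Multisource lower bounds such as those of Mansour et al. (2021), Hanneke and Xu (2026) and Dwork et al. (2026) concern sample complexity. We know of no earlier determination of the coefficients in (1) as a function of the width.

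The polynomials that are optimal at widths 2 and 4 are the asymptotic conditional risks of the 1- and 3-nearest neighbor rules. The constants 2 and 1.316 are classical in that setting (Devroye et al., 1996, Ch. 5). Bousquet et al. (2019) use minimax duality to find an optimal improper approximation factor in density estimation. Basso (2018) gives related lower bounds for one-point Lipschitz extension into $\ell_1$.

The duality between moment matching and polynomial approximation is standard (Cai and Low, 2011; Bogdanov et al., 2016). The closest analytic precedents for Thm. 3.2 are Tian et al. (2017) and Vinayak et al. (2019), who obtain rates of the same shape for learning binomial mixtures. The coefficient estimate of Vinayak et al. has a prefactor polynomial in $t$, whereas $b=1$ requires the coefficients to stay close to the function values. Han and Shiragur (2021) prove an estimate of this second kind for Poisson expansions. Algorithm 1 plays a no-regret strategy against a pointwise best response, as in Haghtalab et al. (2023).

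## 7 Conclusion

The MDAN guarantee has optimal coefficients for the $\mathcal H\Delta\mathcal H$-divergence. In the worst case, wider discriminators lower its factor on the source error exactly as far as polynomial approximation allows. Letting each discriminator be answered by its own source is free at width two. With arbitrarily many sources and an unrestricted divergence coefficient, it slows the improvement from $1/t$ to $1/\sqrt t$. The order of $a_{t,k}-1$ for intermediate $k$ remains open.

## A Outline

Sec. B lists the classical results we use. Sec. C.1 gives a dual form of (1), and Sec. C.2 transfers constructions on the Boolean cube to the network model. The remaining subsections prove the results in the order stated.

## B Technical Tools

**Minimax theorem.** On a product of compact convex sets, a function that is convex and continuous in its first argument, and concave and continuous in its second, satisfies $\min\max=\max\min$.

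**Helly's theorem.** A family of compact convex sets in $\mathbb R^{k-1}$ has a common point if every $k$ of its members do.

**Bernstein's constant** (Bernstein, 1914; Varga and Carpenter, 1985). Let $E_s$ be the least uniform error in approximating $|v|$ on $[-1,1]$ by a polynomial of degree at most $s$. Then $sE_s\to\beta=0.28016\ldots$. Since each $E_s$ is positive, there is $\beta_0>0$ with $E_s\ge\beta_0/s$ for all $s\ge1$.

**Jackson's theorems** (DeVore and Lorentz, 1993). For each $s\ge1$ there is an even trigonometric polynomial of degree at most $s$ that is a probability density on $[-\pi,\pi]$ with first absolute moment $O(1/s)$. Every $C^1$ function on $[-1,1]$ can be uniformly approximated within $o(1/s)$ by polynomials of degree at most $s$.

**Bernstein's growth inequality** (ibid.). If $\deg P\le s$ and $|P|\le K$ on $[-1,1]$, then $|P(\cos(\theta+\mathrm i\gamma))|\le Ke^{s|\gamma|}$ for real $\theta,\gamma$.

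**VC inequality and Sauer's lemma** (Devroye et al., 1996). For a class with growth function $\Pi$, with probability $1-\delta$ all empirical frequencies on $n$ points are within $O(\sqrt{\log(8\Pi(n)/\delta)/n})$ of their means. VC dimension $d\le n$ implies $\Pi(n)\le(en/d)^d$.

**Hedge and Azuma's inequality** (Cesa-Bianchi and Lugosi, 2006). With $K$ experts, gains bounded by a constant and rate $\sqrt{\log K/n}$, exponential weights has average regret $O(\sqrt{\log K/n})$. An average of $n$ martingale differences bounded by a constant is $O(\sqrt{\log(2/\delta)/n})$ in absolute value with probability $1-\delta$.

## C Proofs

For halfspaces, every discriminator of the general model is also one of the network model. Hence a pair attainable in the general model is attainable in the network model. For statements about both models, it suffices to prove attainability in the first and impossibility in the second.

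### C.1 A Dual Form of the Guarantee

For a finitely supported distribution $\pi$ on $\mathcal H$, put $p_\pi(x)=\mathbb E_{h\sim\pi}h(x)$. For every $f:\mathcal X\to[0,1]$, pointwise,
$$\mathbb E_{h\sim\pi}|h-f|=f(1-p_\pi)+(1-f)p_\pi\ge\Lambda(p_\pi), \tag{4}$$
with equality when $f$ is the majority vote. Taking $f=f_{S_i}$ gives
$$\mathbb E_{S_i}\Lambda(p_\pi)\le\mathbb E_\pi r\qquad\text{for every }i. \tag{5}$$

**Lemma C.1.** An instance admits a classifier satisfying (1) if and only if every finitely supported $\pi$ satisfies
$$\mathbb E_T\Lambda(p_\pi)\le a\,\mathbb E_\pi r+bD. \tag{6}$$

*Proof.* Condition (1) is equivalent to
$$\varepsilon_T(g,h)\le a\,r(h)+bD\qquad\text{for all }h\in\mathcal H. \tag{7}$$
One direction follows by taking $f_T=h$, and the other from $\varepsilon_T(g)\le\varepsilon_T(g,h)+\varepsilon_T(h)$. Averaging (7) over $\pi$ and using (4) gives (6).

Conversely, assume (6). The $[0,1]$-valued functions form a weakly compact convex subset of $L_2(\mathcal D_T)$, on which $\varepsilon_T(\cdot,h)$ is affine and weakly continuous. By (4), $\min_g\mathbb E_\pi\varepsilon_T(g,h)=\mathbb E_T\Lambda(p_\pi)$. The minimax theorem therefore gives a solution of any finitely many of the constraints (7). Compactness gives a solution of all of them. ∎

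### C.2 From the Boolean Cube to the Network Model

We give the coordinates random magnitudes so different that any $t$ linear measurements reveal essentially only $t$ signs.

Fix $N>t$. For $z\in\{0,1\}^N$ and $u\in[0,M]^N$, define $x(z,u)\in\mathbb R^N$ by
$$x_j=(2z_j-1)e^{u_j}.$$
The halfspace $h_j(x)=\mathbb I(x_j>0)$ returns $z_j$.

Enlarging the row space of $W$ only enlarges the set of maps $\psi(Wx)$, so we consider only $W$ of rank $t$. For a $t$-set $I\subset[N]$, let $W_I$ be the corresponding column submatrix and put
$$V_I(u)=|\det W_I|\exp\Big(\sum_{j\in I}u_j\Big).$$
Let $I_W(u)$ be the set maximizing $V_I(u)$. It is unique for almost every $u$.

Given a family $P=(P_I)$ of laws on $\{0,1\}^N$, let $\mathcal D_{W,P}$ be the law of $x(z,u)$ when $u$ is uniform and $z\sim P_{I_W(u)}$. If all the $P_I$ are equal, this law does not depend on $W$.

**Lemma C.2.** There is $\delta_M$, depending only on $N,t,M$ and tending to $0$ as $M\to\infty$, with the following property. Suppose that for each $I$, the laws of $z_I$ under $P_I$ and $P'_I$ are within total variation $\tau$. Then the laws of $Wx$ under $\mathcal D_{W,P}$ and $\mathcal D_{W,P'}$ are within $\tau+2\delta_M$.

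*Proof.* With $I=I_W(u)$, the vector $W_Ix_I$ is a function of $(u,z_I)$, so its two laws are within $\tau$. It suffices to show that, for any family $P$, the laws of $Wx$ and $W_Ix_I$ are within $\delta_M$.

Take $M\ge\max(2N,2^{t+1})$ and put $\rho=N/M\le1/2$. Let
$$A_I=\{u\in[1,M-1]^N:\ V_I(u)\ge MV_{I'}(u)\text{ for all }I'\ne I\}.$$
For distinct $I,I'$ with nonzero determinants, $\log V_I-\log V_{I'}$ has density at most $1/M$. Thus $u$ lies in no $A_I$ with probability at most
$$\delta'=\frac{2N}M+\binom Nt^2\frac{2\log M}M.$$

For $u\in A_I$ the matrix $W_I$ is invertible, and $Wx=W_I(x_I+\xi)$ with $\xi=W_I^{-1}W_{I^c}x_{I^c}$. By Cramer's rule, for $j\in I$,
$$\frac{|\xi_j|}{|x_j|}\le\sum_{l\notin I}\frac{V_{(I\setminus\{j\})\cup\{l\}}(u)}{V_I(u)}\le\rho.$$

Fix $z$ and $u_{I^c}$, which fixes $\xi$. Define $u'$ by $u'_{I^c}=u_{I^c}$ and $x(z,u')_I=x(z,u)_I+\xi$. Each coordinate moves by at most $\log2$, so $u'\in[0,M]^N$. Also $V_I(u')\ge2^{-t}MV_{I'}(u')$ for $I'\neq I$, so $I_W(u')=I$. The map $u_I\mapsto u'_I$ is injective and acts coordinatewise, with $du_j/du'_j=e^{u'_j-u_j}\le1+\rho$. For measurable $\psi:\mathbb R^t\to[0,1]$, changing variables gives
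$$\int_{A_I}\psi(Wx(z,u))\,du\le(1+\rho)^t\int_{\{I_W=I\}}\psi(W_Ix(z,u')_I)\,du'.$$

Average over $z\sim P_I$, sum over $I$ and divide by $M^N$. This yields $\mathbb E\psi(Wx)\le\mathbb E\psi(W_Ix_I)+\delta_M$ with $\delta_M=\delta'+(1+\rho)^t-1$. Applying the same bound to $1-\psi$ finishes the proof. ∎

### C.3 Proof of Thm. 3.1

*Sufficiency.* It is enough to treat $d_t^{\rm mix}$. Let $\alpha$ be an optimal mixture and let $c$ satisfy (2).

Given $\pi$, draw $h_1,\dots,h_t$ independently from it and put $\Phi(x)=c_{h_1(x)+\dots+h_t(x)}$. Up to an additive constant, $\Phi$ is $b$ times a member of $\mathcal F_t$. Its mean over the draw is $B_c(p_\pi(x))$. Hence
$$\mathbb E_T\Lambda(p_\pi)\le\mathbb E_TB_c(p_\pi)\le\sum_i\alpha_i\mathbb E_{S_i}B_c(p_\pi)+b\,d_t^{\rm mix}\le a\,\mathbb E_\pi r+b\,d_t^{\rm mix},$$
where the last step uses $B_c\le a\Lambda$ and (5). Lemma C.1 applies.

*Necessity.* It is enough to treat $d_t^{\max}$. Let $\mu,\nu$ be probability measures on $[0,1]$.

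For the target, draw $p\sim\mu$, then independent Bernoulli($p$) bits $z_1,\dots,z_N$, and output $x(z,u)$ with $u$ uniform and independent. For every source do the same with $p\sim\nu$, and attach the label $\mathbb I(p\ge1/2)$. Each coordinate halfspace has $r(h_j)=\int\Lambda\,d\nu$.

Let $\tau$ be the total variation between the source and target laws of any $t$ bits. Given their sum, these bits are uniformly arranged under both laws, so
$$b\tau=\max_{c\in[0,b]^{t+1}}\int B_c\,d(\mu-\nu).$$
Lemma C.2 gives $d_t^{\max}\le\tau+2\delta_M$.

Apply (6) with $\pi$ uniform on $h_1,\dots,h_N$, so that $p_\pi$ is the mean of the bits. Let $M\to\infty$ and then $N\to\infty$. We obtain $\int\Lambda\,d\mu\le a\int\Lambda\,d\nu+b\tau$. Equivalently, for all $\mu,\nu$,
$$\min_{c\in[0,b]^{t+1}}\left[\int(\Lambda-B_c)\,d\mu-\int(a\Lambda-B_c)\,d\nu\right]\le0.$$

By the minimax theorem, one $c$ works for all $\mu,\nu$. For this $c$ we have $\max(\Lambda-B_c)\le\min(a\Lambda-B_c)$. Adding a number between these two values to every $c_j$ gives (2). ∎

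### C.4 Proof of Corollary 3.1

Put $v=2p-1$, so that $\Lambda=(1-|v|)/2$. A polynomial between $\Lambda$ and $a\Lambda$ vanishes at $v=\pm1$, so it equals $\frac12(1-v^2)R(v)$ for some polynomial $R$. Thus $a_t$ is the infimum of $a$ for which some $R$ of degree at most $t-2$ satisfies
$$1\le(1+|v|)R(v)\le a\qquad\text{on }[-1,1]. \tag{8}$$
Averaging $R(v)$ with $R(-v)$, we may take $R$ even.

*Part 1.* For $t\le3$, an even $R$ is constant, so $a_2=a_3=2$. For $t=2$, (2) forces $c=(0,c_1,0)$, and evaluating at $p=1/2$ gives $b\ge c_1\ge1$. The choice $c_1=1$ attains $(2,1)$. The statement for $\Delta$ follows from $\Delta\le d_2^{\max}$ and from the sufficiency proof in Sec. C.3, which for $c=(0,1,0)$ uses only the discriminators $h_1\oplus h_2$.

*Part 2.* For $t=4,5$, an even $R$ is affine in $v^2$, with $R(0)\ge1$ and $R(1)\ge1/2$. Hence $R\ge1-v^2/2$. This last polynomial satisfies the lower inequality in (8). Therefore
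$$a_4=a_5=\max_{0\le v\le1}(1+v)(1-v^2/2)=\frac{17+7\sqrt7}{27},$$
with the maximum at $v=(\sqrt7-1)/3$. The corresponding $B_c$ is $p(1-p)+4p^2(1-p)^2$, which has $c=(0,\frac14,1,\frac14,0)$.

*Part 3.* Suppose (8) holds. Then $\widetilde R=2R/(a+1)$ satisfies $|(1+|v|)\widetilde R-1|\le(a-1)/(a+1)$. Multiplying by $1-|v|$ shows that $1-(1-v^2)\widetilde R$ approximates $|v|$ within the same error. So
$$a_t\ge\frac{1+E_t}{1-E_t}\ge1+2E_t. \tag{9}$$

For the converse, fix $\delta>0$. Choose an integer $q$ such that $w(v)=(1-v^2)^q$ satisfies $(1+|v|)w\le1+\delta$ on $[-1,1]$. The function
$$U(v)=\frac1{1+|v|}+w(v)|v|=1+\frac{v^2}{1+|v|}+(w(v)-1)|v|$$
is $C^1$. Put $s=t-2-2q$. Take polynomials $U_s,P_s$ of degree at most $s$ that are within $o(1/s)$ of $U$ and within $E_s$ of $|v|$, respectively.

Then $\widetilde R=U_s-wP_s$ has degree at most $t-2$, and
$$|(1+|v|)\widetilde R-1|\le\eta,\qquad\text{where }\eta=(1+\delta)E_s+o(1/t).$$
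So $\widetilde R/(1-\eta)$ satisfies (8) with $a=(1+\eta)/(1-\eta)$. This gives $\limsup t(a_t-1)\le2\beta(1+\delta)$. Let $\delta\to0$. ∎

### C.5 Proof of Thm. 3.2

**Lemma C.3.** Suppose $\deg P\le s\le t$, $|P'|\le K$ on $[-1,1]$, and $P(2p-1)=B_c(p)$. Then for every $j$,
$$|c_j-P(2j/t-1)|\le(K/s)\,e^{300s^2/t}.$$

*Proof.* Put $v=2j/t-1$ and $\sigma^2=1-v^2$. If $\sigma=0$ then $c_j=P(v)$, so assume $\sigma>0$.

Let $F$ be the unique symmetric multi-affine function of $t$ variables that equals $P$ on the diagonal. On independent signs of mean $2p-1$, its expectation is $P(2p-1)$. Hence $c_j=F(\zeta)$, where $\zeta$ has $j$ entries $+1$ and the others $-1$. By uniqueness and Taylor's formula,
$$c_j=\sum_{n=0}^s\frac{P^{(n)}(v)}{n!\binom tn}\,\mathsf e_n, \tag{10}$$
where $\mathsf e_n$ is the $n$th elementary symmetric polynomial in $\zeta_1-v,\dots,\zeta_t-v$. These numbers have mean $0$ and mean square $\sigma^2$. In particular $\mathsf e_1=0$.

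For complex $w$, the AM–GM inequality gives $\prod_l|1+w(\zeta_l-v)|^2\le(1+|w|^2\sigma^2)^t$. Cauchy's estimate on the circle $|w|^2=n/(t\sigma^2)$ then yields
$$|\mathsf e_n|\le(et\sigma^2/n)^{n/2}.$$

Next, for $w=\cos(\theta+\mathrm i\gamma)$,
$$|w-v|^2=(\cos\theta-v\cosh\gamma)^2+\sigma^2\sinh^2\gamma\ge\sigma^2\gamma^2.$$
Bernstein's growth inequality therefore gives $|P'(w)|\le Ke^{s|w-v|/\sigma}$ for all complex $w$. For $n\ge2$, Cauchy's estimate on the circle $|w-v|=(n-1)\sigma/s$ yields
$$|P^{(n)}(v)|\le K(es/\sigma)^{n-1}.$$

Finally, $n!\binom tn\ge(t/e)^n$. Put $A=e^5s^2/t$. The $n$th term of (10), for $n\ge2$, has absolute value at most
$$(K/s)(A/n)^{n/2}\le(K/s)\,2^{-n}e^{2A},$$
because $(4A/n)^n\le e^{4A}$. Sum over $n\ge2$ and use $2e^5<300$. ∎

*Upper bound.* The pair $(2,1)$ is attainable at every width $t\ge2$, so we may assume that $t$ exceeds an absolute constant. Put
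$$s=\min\Big\{t,\ \big\lfloor\sqrt{t\log(bt)/1200}\big\rfloor\Big\},$$
so that $s=\Omega(\sqrt t)$.

The function $\theta\mapsto1/(1+|\cos\theta|)$ is even, 1-Lipschitz and bounded by 1. Convolving it with Jackson's kernel preserves these properties. The result is $R(\cos\theta)$, for a polynomial $R$ of degree at most $s-2$ satisfying
$$\Big|R-\frac1{1+|v|}\Big|\le\frac{C_0}s,\qquad|R|\le1,\qquad\sqrt{1-v^2}\,|R'|\le1,$$
with $C_0$ absolute.

The polynomial $P=\frac12(1-v^2)(R+C_0/s)$ lies between $\Lambda$ and $(1+4C_0/s)\Lambda$, and $|P'|=O(1)$. For large $t$ we have $0\le P\le3/4$. By Lemma C.3, each $c_j$ is within $O((bt)^{1/4}/\sqrt t)\le b/8$ of a value of $P$. Hence $\max c_j-\min c_j\le3/4+b/4\le b$, and $a_t(b)\le1+4C_0/s$.

*Lower bound.* By (9), $a_t(b)-1\ge2\beta_0/t$. Put $L=\lceil C\log(bt)\rceil$ for a large absolute constant $C$. If $L>t$, this bound already suffices. So assume $L\le t$, and let $c$ satisfy (2).

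Since $c_0=0$, we have $|c_j|\le b$ for all $j$. The polynomial $P(v)=1-2B_c((1+v)/2)$ is within $a-1$ of $|v|$ on $[-1,1]$. For complex $v$,
$$|P(v)|\le1+2b\Big(\frac{|1+v|+|1-v|}2\Big)^t\le3b\,e^{t|v|^2/2}.$$

Put $\rho=\sqrt{L/t}$. The $n$th Taylor coefficient of $P$ at $0$ has absolute value at most $3be^{L/2}\rho^{-n}$. On $|v|\le e^{-2}\rho$, discarding the terms of degree above $L$ therefore changes $P$ by at most $be^{-3L/2}$. Rescaling this interval to $[-1,1]$ gives
$$a-1+be^{-3L/2}\ge e^{-2}\rho E_L\ge\frac{e^{-2}\beta_0}{\sqrt{tL}}.$$
The right side is at least $e^{-2}\beta_0/t$. For large $C$, the term $be^{-3L/2}$ is at most half of this. Thus $a-1=\Omega(1/\sqrt{tL})$. ∎

### C.6 Proof of Thm. 4.1

*Sufficiency.* Put $c_j=\min\{a\Lambda(j/t),b\}$. This sequence is concave, so $B_c$ is concave. It vanishes at $0$ and $1$, and (3) says that $B_c(1/2)\ge1/2$. Hence $B_c\ge\Lambda$.

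For $h_1,\dots,h_t\in\mathcal H$, the function $\Phi=c_{h_1+\dots+h_t}$ is $b$ times a member of $\mathcal F_t$. Applying (5) to the uniform distribution on this tuple gives
$$\mathbb E_T\Phi\le\max_i\mathbb E_{S_i}\Phi+b\,d_t^{\rm env}\le\frac at\sum_jr(h_j)+b\,d_t^{\rm env}.$$
Average over independent draws $h_j\sim\pi$. The left side becomes $\mathbb E_TB_c(p_\pi)\ge\mathbb E_T\Lambda(p_\pi)$, which proves (6).

*Necessity.* Let the target be the law of $x(z,u)$ with $z$ and $u$ uniform and independent. For each $t$-set $I$, define a law $P_I$ of $(z,y)$ as follows.

1. Draw $z_I$ uniformly, and let $J$ be its sum.
2. If $a\Lambda(J/t)>b$, overwrite $z_I$ with zeros.
3. Let $y$ be the majority of $z_I$, with ties broken by a fair coin.
4. Set $z_l=y$ for all $l\notin I$.

The law of $z_I$ is within $\tau=\Pr(a\Lambda(J/t)>b)$ of uniform. By symmetry, each coordinate in $I$ differs from $y$ with probability
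$$r_0=\mathbb E\big[\Lambda(J/t)\,\mathbb I(a\Lambda(J/t)\le b)\big].$$
The other coordinates always equal $y$.

For each $W$ of rank $t$, let $S_W$ be the source $\mathcal D_{W,P}$ with label $y$. Every coordinate halfspace has error at most $r_0$ on $S_W$. By Lemma C.2, the laws of $Wx$ under $T$ and $S_W$ are within $\tau+2\delta_M$.

We now reduce to finitely many sources. The total variation between $S_W$ and $S_{W'}$ is at most $\Pr(I_W\ne I_{W'})$. The map $I_W$ is determined almost everywhere by the finitely many events $\{V_I>V_{I'}\}$. Each has the form
$$\Big\{\sum_{j\in I}u_j-\sum_{j\in I'}u_j>\theta\Big\},\qquad\theta\in[-\infty,\infty],$$
so for fixed $I,I'$ these events are nested as $W$ varies. Group the matrices $W$ by the probabilities of these events, rounded finely enough. For any $\delta>0$, one representative from each group gives a finite set of sources that approximates every $S_W$ within $\delta$.

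With these sources, $d_t^{\rm env}\le\tau+2\delta_M+\delta$. Apply (6) with $\pi$ uniform on the coordinate halfspaces. Letting $\delta\to0$, $M\to\infty$ and then $N\to\infty$ gives
$$\tfrac12\le ar_0+b\tau=\mathbb E\min\{a\Lambda(J/t),b\}.$$

The last assertion of the theorem follows from the mean absolute deviation of the binomial law, $\mathbb E|2J-t|=t\kappa_t$, which gives $\mathbb E\Lambda(J/t)=(1-\kappa_t)/2$. By Stirling's formula, $\kappa_t\sim\sqrt{2/(\pi t)}$. ∎

### C.7 Proof of Thm. 4.2

*Part 1.* The lower bound follows from $d_t^{\rm env}\le d_t^{\max}$. For the upper bound it suffices, by Thm. 3.1, to show that $d_s^{\rm mix}\le d_{ks}^{\rm env}$.

For $\phi\in\mathcal F_s$, let
$$K_\phi=\Big\{\alpha:\ \mathbb E_T\phi-\sum_i\alpha_i\mathbb E_{S_i}\phi\le d_{ks}^{\rm env}\Big\}.$$
This is a compact convex subset of the $(k-1)$-dimensional simplex. Every convex combination of $\phi_1,\dots,\phi_k\in\mathcal F_s$ belongs to $\mathcal F_{ks}$, so it satisfies the displayed inequality for some $\alpha$. By the minimax theorem, $K_{\phi_1},\dots,K_{\phi_k}$ have a common point. By Helly's theorem, so do all the $K_\phi$.

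*Part 2.* Put $n=\lceil2t^2/\log k\rceil\ge2t$ and $N=4n$. A uniformly random map $[N]\to[n]$ is injective on a given $t$-set with probability
$$\prod_{j<t}(1-j/n)\ge e^{-t^2/n}\ge k^{-1/2}.$$
For large $t$ we have $N^te^{-\sqrt k}<1$. By a union bound, there are maps $q_1,\dots,q_k$ such that every $t$-set is mapped injectively by one of them.

Let $\mathcal H$ consist of the coordinates of $\{0,1\}^N$, and let the target be uniform. Source $i$ draws $n$ fair bits $w_1,\dots,w_n$ and sets $z_j=w_{q_i(j)}$. Its label is the majority of the $n$ bits, with ties broken by a fair coin. Every hypothesis then has error $(1-\kappa_n)/2$ on every source.

Any $t$ coordinates are uniform under some source, so $d_t^{\rm env}=0$. With $\pi$ uniform, (6) gives
$$a\ge\frac{1-\kappa_{4n}}{1-\kappa_n}\ge1+\kappa_n-\kappa_{4n}=1+\Omega(n^{-1/2})=1+\Omega(\sqrt{\log k}/t).\qquad∎$$

### C.8 Proof of Thm. 4.3

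*Upper bound.* Closed balls in $L_2(\mathcal D_T)$ are weakly compact, so we may assume that $\mathcal H$ is finite. Put $s(h)=\max_i\|h-f_{S_i}\|_{S_i}$.

For independent $h,h'\sim\pi$, the minimum of $\mathbb E\|g-h\|_T^2$ is $\frac12\mathbb E\|h-h'\|_T^2$. It is attained at $g=\mathbb Eh$, which lies in the convex hull of $\mathcal H$. By the minimax theorem and the definition of $\Gamma$, it suffices to prove that, for every $\pi$,
$$\mathbb E\max_i\|h-h'\|_{S_i}^2\le(4-2^{2-k})\,\mathbb Es(h)^2. \tag{11}$$

For each $i$, append mutually orthogonal components to the vectors $h-f_{S_i}$ so that their norms become $s(h)$. No distance decreases. Write the resulting vectors as $s(h)w_i(h)$ with $\|w_i(h)\|=1$, and put
$$K_i=\tfrac12\big(1+\langle w_i(h),w_i(h')\rangle\big)\in[0,1].$$
With $s=s(h)$ and $s'=s(h')$,
$$\max_i\|h-h'\|_{S_i}^2\le(s+s')^2-4ss'\min_iK_i\le(s+s')^2-4ss'\prod_iK_i.$$
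Expanding the product and keeping only the empty set gives
$$\mathbb E\Big[ss'\prod_iK_i\Big]=2^{-k}\sum_{A\subseteq[k]}\Big\|\mathbb E\Big[s(h)\bigotimes_{i\in A}w_i(h)\Big]\Big\|^2\ge2^{-k}(\mathbb Es)^2.$$
The left side of (11) is thus at most $2\mathbb Es^2+(2-2^{2-k})(\mathbb Es)^2$. Since $2-2^{2-k}\ge0$ and $(\mathbb Es)^2\le\mathbb Es^2$, (11) follows.

*Lower bound.* Index the hypotheses by $\sigma\in\{-1,1\}^k$. Source $i$ is a single point with label $0$, at which $h_\sigma$ equals $\sigma_i$. The target is uniform on $2^k$ further points, on which the $h_\sigma$ are orthogonal with $\|h_\sigma\|_T^2=2$.

Then $s\equiv1$. Distinct hypotheses have squared distance 4 on the target and on some source, so $\Gamma=0$. For uniform $\sigma$ and any $g$,
$$\mathbb E\|g-h_\sigma\|_T^2\ge\tfrac12\cdot4(1-2^{-k})=2-2^{1-k}.\qquad∎$$

### C.9 Proof of Thm. 5.1

Let $\epsilon$ denote the square root in the statement. Sauer's lemma gives $|\mathcal H_0|\le(en/d)^d$. The growth function of $\mathcal H\Delta\mathcal H$ is at most the square of that of $\mathcal H$. By the VC inequality and a union bound, with probability $1-\delta/2$ both of the following hold:

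- $|\widehat r-r|=O(\epsilon)$ uniformly on $\mathcal H$;
- any two hypotheses that agree on $x_1,\dots,x_n$ have target disagreement $O(\epsilon)$.

Condition on the source samples and on $x_1,\dots,x_n$. Both $\pi_l$ and $g_l$ are determined before $x_{n+l}$ is drawn. Apply Azuma's inequality to $G_l(h)$ for each $h\in\mathcal H_0$, and also to $\mathbb E_{\pi_l}G_l$. With probability $1-\delta/2$, every $h\in\mathcal H_0$ satisfies
$$
\begin{aligned}
\varepsilon_T(g,h)-a\,\widehat r(h)&\le\frac1n\sum_lG_l(h)+O(\epsilon)\\
&\le\frac1n\sum_l\mathbb E_{\pi_l}G_l+O(\epsilon)\\
&\le\frac1n\sum_l\big(\mathbb E_T\Lambda(p_{\pi_l})-a\,\mathbb E_{\pi_l}\widehat r\,\big)+O(\epsilon)\\
&\le bD+O(\epsilon).
\end{aligned}
$$
The second line is the regret bound. The third uses equality in (4), and the fourth uses (6).

Every $h\in\mathcal H$ has a representative in $\mathcal H_0$ with no larger $\widehat r$ and with target disagreement $O(\epsilon)$. Hence $\varepsilon_T(g,h)\le a\,r(h)+bD+O(\epsilon)$ for all $h\in\mathcal H$. The inequality $\varepsilon_T(g)\le\varepsilon_T(g,h)+\varepsilon_T(h)$ completes the proof. ∎
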